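# Translations between probabilistic consequence relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability threshold determines a relation of preservation consequence and a relation of symmetric consequence, in the sense of Égré and Ripley. We ask when one of these relations can be conservatively translated into another, allowing any function on sentences as a translation. Among the relations with thresholds strictly between 0 and 1, none translates into any other. The same holds for the single-conclusion fragments of the preservation relations at these thresholds. We then allow the target logic a fixed finite set of background premises, and classify all single-conclusion preservation logics up to mutual translatability in this wider sense. The logics with rational thresholds strictly between 0 and 1 fall into two classes, one closed and one open. Two distinct irrational thresholds give mutually translatable logics exactly when they lie in the same real quadratic field.

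## 1 Introduction

Two logics can be compared by asking whether they validate the same arguments, or by asking whether one can reproduce the other's verdicts after its sentences have been reworded. Classical and intuitionistic logic differ on the first test, but a negative translation reproduces the former inside the latter. The most generous version of the second test uses the *conservative translations* of Feitosa and D'Ottaviano (2001). These are arbitrary functions on sentences that preserve both validity and invalidity.

This test is usually very easy to pass. Jeřábek (2012) showed that every finitary Tarskian logic on a countable language translates into classical propositional logic, and equally into a wide range of intuitionistic, modal and substructural logics. He also found exceptions: classical logic does not translate into LP, or into its own affine and monotone fragments. Still, his results have been taken to show that conservative translation is too coarse for comparing logics (see Fernandes 2017).

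Here we apply the test to logics of high probability. Knight (2002) studied which sets of sentences can jointly reach a given probability. Paris (2004) axiomatized the preservation of probability at or above a rational threshold, for arguments with one conclusion (the Set-Fmla framework). Égré and Ripley (2024) added open thresholds, multiple conclusions (Set-Set), and a second notion called symmetric consequence. They obtained continuum many logics and compared them by inclusion.

Comparison by inclusion leaves open whether the differences are only a matter of wording. If $p$ has probability $.5$, then $p\wedge\phi$ has probability above $.3$ just when $\phi$ has probability above $.6$ given $p$. One might therefore expect a reasoner at one threshold to be able to imitate a reasoner at another. Can a threshold be translated away?

We give two answers. The first is that it cannot, if the translation has to work unaided. Among the preservation and symmetric relations with thresholds strictly between 0 and 1, none translates into a different one (Theorem 21). The same is true of the Set-Fmla preservation logics at those thresholds (Theorem 19). The threshold is already fixed by the pattern of jointly satisfiable sets, with no information about connectives. So these logics form an antichain of size continuum under conservative translation.

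The second answer concerns translations aided by finitely many background premises, which can play the role of the supposition about $p$ above. For Set-Fmla preservation, we determine exactly which logics then become mutually translatable (Theorem 26). All closed rational thresholds become equivalent to classical logic, and all positive open rational thresholds form a second class. Two distinct irrational thresholds are equivalent just when they lie in one real quadratic field. Thus reasoners at $1/\sqrt2$ and $\sqrt2-1$ can imitate each other, while between $1/\sqrt2$ and $1/\sqrt3$ there is no translation in either direction.

Several ideas in the proofs have precedents. Using a Ramsey theorem to find a regular part of an arbitrary function is a standard method (see Bodirsky and Pinsker 2011). Our limiting argument is a qualitative relative of the theorem of Friedgut, Kalai and Naor (2002) on nearly linear Boolean functions, and of its version for slices (Filmus 2016). Paris, Picado-Muiño and Rosefield (2009) studied how bounds on a conclusion depend on the premise threshold, piecewise linearly and with rational coefficients. Section 6 exploits the same dependence. To our knowledge, translations between thresholds have not been studied before.

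Section 2 fixes definitions, and Section 3 settles the cases that have elementary proofs. Section 4 contains the main argument. Section 5 applies it to unaided translations and Section 6 to translations over a background. Section 7 records what remains open.

## 2 Consequence and translation

### 2.1 Language and consequence relations

Let $\mathcal L$ be a classical propositional language with a countable infinity of atoms. An *argument* $\Gamma\succ\Delta$ is a pair of finite sets of sentences. The letters $\Gamma,\Delta,\Sigma,\Psi$ always stand for finite sets, and "consistent" means classically consistent.

A *distribution* is a finitely additive probability on $\mathcal L$ that respects classical equivalence. Each valuation is a distribution. On any finite set of sentences, each distribution agrees with a finite mixture of valuations.

An *upset* is an upward closed subset of $[0,1]$ that contains 1 and omits 0. Its *threshold* is its infimum $x$. It is *open* if it is $(x,1]$ and *closed* if it is $[x,1]$. The *dual* of $\alpha$ is $\alpha^\star=\{s\in[0,1]:1-s\notin\alpha\}$. The upsets $\{1\}$ and $(0,1]$ are duals, and exactly one of $\alpha,\alpha^\star$ contains $.5$.

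**Definition 1** (Égré and Ripley 2024). A distribution $P$ *$\alpha$-satisfies* $\Gamma$ iff $P(\gamma)\in\alpha$ for all $\gamma\in\Gamma$. The argument $\Gamma\succ\Delta$ is valid in

- *preservation consequence* $\mathrm{Pres}_\alpha$ iff every $P$ that $\alpha$-satisfies $\Gamma$ has $P(\delta)\in\alpha$ for some $\delta\in\Delta$;
- *symmetric consequence* $\mathrm{Sym}_\alpha$ iff $\Gamma\cup\neg\Delta$ is not $\alpha$-satisfiable.

We write $\Gamma\models_\alpha\phi$ for the Set-Fmla fragment of $\mathrm{Pres}_\alpha$.

Both $\models_{\{1\}}$ and $\mathrm{Sym}_{\{1\}}$ are classical. So is Égré and Ripley's third notion, material consequence, which therefore needs no separate treatment. Write $\alpha\equiv\beta$ iff the two upsets are equal or have the same irrational threshold.

**Fact 2.**

(a) *If $\alpha\equiv\beta$, then $\mathrm{Pres}_\alpha=\mathrm{Pres}_\beta$ and $\mathrm{Sym}_\alpha=\mathrm{Sym}_\beta$.*

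(b) *If $\alpha'\subseteq\alpha\neq(0,1]$ and $\Gamma\models_\alpha\phi$, then $\Gamma\models_{\alpha'}\phi$.*

Both parts are known (Égré and Ripley 2024, Theorem 31 and Facts 25 and 42), and (b) goes back to Paris. We give direct proofs, because Égré and Ripley's proofs for preservation rest on their Fact 21, which fails as stated. It would make $p\wedge q,\ \neg p\wedge q,\ r\succ q\wedge r$ invalid at $[.5,1]$, although the first two premises force $P(q)=1$.

*Proof.* (a) Let $x$ be irrational and fix $\Gamma,\Delta$. Consider the set of $t$ for which some $P$ gives every premise probability $\ge t$ and every conclusion probability $<t$. By Fourier–Motzkin elimination, it is an interval whose finite endpoints are rational. So if it contains $x$, it contains some $t>x$. Mix a witness for $x$ with a little of a witness for $t$. The result puts the premises strictly above $x$ and the conclusions strictly below, so it is a counterexample at both upsets with threshold $x$.

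Starting from a counterexample at $(x,1]$, argue in the same way with $>t$, $\le t$ and some $t<x$. The case $\Delta=\emptyset$ gives the claim about $\mathrm{Sym}$.

(b) Let $x>0$ be the threshold of $\alpha$, and let $P$ be a counterexample at $\alpha'$. If $P(\phi)\notin\alpha$, it is also a counterexample at $\alpha$. Otherwise $x\le P(\phi)<s$, where $s$ is the least probability of a premise, or 1 if there is none. Take a valuation $v$ falsifying $\phi$ and a number $\lambda$ with $x/s<\lambda<x/P(\phi)$. Then $\lambda P+(1-\lambda)v$ is a counterexample at $\alpha$. ∎

A familiar lottery construction lets premises constrain weighted averages of probabilities.

**Lemma 3.** *Let $\chi_1,\dots,\chi_m$ be exclusive and exhaustive sentences, and let $g\in[0,1]^m$ be rational. There is a finite set $\Sigma_g$, built from the $\chi_i$ and fresh atoms, such that:*

- *for every upset $\beta$, if $P$ $\beta$-satisfies $\Sigma_g$, then $\sum_i g_iP(\chi_i)\in\beta$;*
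- *every distribution $P$ on the other atoms extends to one that gives each member of $\Sigma_g$ probability $\sum_i g_iP(\chi_i)$.*

*Proof.* Let $d$ be a common denominator of the $g_i$. Take exclusive, exhaustive, individually consistent sentences $\tau_0,\dots,\tau_{d-1}$ in fresh atoms, indexed modulo $d$. Let $\Sigma_g$ consist of
$$\sigma_s=\bigvee_i\Big(\chi_i\wedge\bigvee_{0\le j<dg_i}\tau_{s+j}\Big),\qquad 0\le s<d.$$
The average of the $P(\sigma_s)$ is always $\sum_i g_iP(\chi_i)$. Each of them equals this average when the $\tau_j$ are equiprobable and independent of the other atoms. ∎

A relation is *reflexive* iff every $\phi\succ\phi$ is valid. It is *transitive* iff $\Gamma\succ\Delta$ is valid whenever both $\Gamma\succ\Delta,\phi$ and $\phi,\Gamma\succ\Delta$ are. All our relations are monotonic, and every $\mathrm{Pres}_\alpha$ is reflexive and transitive. The next fact is essentially Facts 48 and 49 of Égré and Ripley, except that $(.5,1]$ is counted there as nontransitive.

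**Fact 4.** *$\mathrm{Sym}_\alpha$ is reflexive iff $.5\notin\alpha$. It is both reflexive and transitive iff $\alpha$ is $(.5,1]$ or $\{1\}$.*

*Proof.* Some set $\{\phi,\neg\phi\}$ is $\alpha$-satisfiable iff $.5\in\alpha$. This gives the first claim.

Transitivity says that, for every $\phi$, each $\alpha$-satisfiable set stays so on adding one of $\phi,\neg\phi$. This holds for $\{1\}$. It holds for $(.5,1]$ too, since mixing in a little of any valuation moves $P(\phi)$ off $.5$ and preserves strict inequalities.

Now let the threshold $x$ lie in $(.5,1)$. Choose a rational $\varepsilon\in(0,1-x)$, and then a rational $s\in(x,1-\varepsilon)$ with $s-x<\varepsilon(2x-1)$. Apply Lemma 3 to $p,\neg p$ twice, with weights $(s+\varepsilon,s-\varepsilon)$ and $(s-\varepsilon,s+\varepsilon)$. The union of the two sets is $\alpha$-satisfiable, with $P(p)=.5$. Any distribution that $\alpha$-satisfies it has $|2P(p)-1|<2x-1$, so neither $p$ nor $\neg p$ can be added. ∎

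### 2.2 Translations and reductions

**Definition 5.** Let $f:\mathcal L\to\mathcal L$ be any function.

- $f$ *translates* a Set-Set relation $K$ into $K'$ iff, for all $\Gamma,\Delta$, the argument $\Gamma\succ\Delta$ is valid in $K$ exactly when $f[\Gamma]\succ f[\Delta]$ is valid in $K'$.
- $f$ *translates $\models_\alpha$ into $\models_\beta$ over $\Sigma$* iff, for all $\Gamma,\phi$, we have $\Gamma\models_\alpha\phi$ exactly when $\Sigma\cup f[\Gamma]\models_\beta f(\phi)$.
- $f$ *reduces $\alpha$ to $\beta$ over $\Sigma$* iff each $\Gamma$ is $\alpha$-satisfiable exactly when $\Sigma\cup f[\Gamma]$ is $\beta$-satisfiable.

The finite set $\Sigma$ is the *background*. When no background is mentioned, it is empty.

We do not require $f$ to be computable or injective, or to respect any connective. Translations compose, and so do reductions: $f$ over $\Sigma$, followed by $f'$ over $\Sigma'$, gives $f'\circ f$ over $\Sigma'\cup f'[\Sigma]$.

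**Theorem 6** (Jeřábek 2012, Theorem 2.6). *Every reflexive, monotonic and transitive relation on the finite arguments of a countable language, in which $\emptyset\succ\emptyset$ is invalid, translates into classical Set-Set consequence.*

## 3 Translation: the elementary cases

### 3.1 The extreme upsets

Two kinds of translation are always available.

**Fact 7.** *If $\beta=\{1\}$ or $\alpha=(0,1]$, then $\models_\alpha$ translates into $\models_\beta$, and $\alpha$ reduces to $\beta$.*

*Proof.* For $\beta=\{1\}$, apply Theorem 6 to $\mathrm{Pres}_\alpha$ and consider arguments with one conclusion or none.

Let $\alpha=(0,1]$. A set is $\alpha$-satisfiable iff each member is consistent. So sending consistent sentences to $\top$ and the others to $\bot$ is a reduction.

For the translation, we may suppose that $\beta$ has threshold $y\in(0,1)$. Put $f(\phi)=p\vee\phi'$, where priming renames atoms injectively so as to avoid $p$. If $\phi$ is a tautology or follows classically from one member of $\Gamma$, then $\Gamma\succ\phi$ and its image are both valid.

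Otherwise, choose a nonempty finite set of valuations falsifying $\phi$, with each premise true at one of them at least. Their uniform mixture shows that $\Gamma\not\models_\alpha\phi$. Rename these valuations and make $p$ false in them. Share mass $1-y+\varepsilon$ equally among them, and give mass $y-\varepsilon$ to a valuation making $p$ true. For small $\varepsilon>0$, this is a counterexample to the image. ∎

### 3.2 From translations to reductions

A Set-Fmla translation need not send $\bot$ to something unsatisfiable, as the last proof shows. The following lemma limits when this can happen.

**Lemma 8.** *Suppose that $\beta$ is open, or that $\beta\ne\{1\}$ and $\Sigma=\emptyset$. Let $\Sigma\cup\{\theta\}$ be $\beta$-satisfiable and let $\Psi$ be nonempty. If $\Sigma,\theta\models_\beta\psi$ and $\Sigma,\psi\not\models_\beta\theta$ for every $\psi\in\Psi$, then $\Sigma\cup\Psi\not\models_\beta\theta$.*

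*Proof.* First let $\beta=(y,1]$, and let $R$ $\beta$-satisfy $\Sigma\cup\{\theta\}$. Then $R$ also $\beta$-satisfies $\Psi$. For each $\psi\in\Psi$, choose $P_\psi$ that $\beta$-satisfies $\Sigma\cup\{\psi\}$ with $P_\psi(\theta)\le y$. Every point of the segment from $P_\psi$ to $R$ $\beta$-satisfies $\Sigma\cup\{\psi\}$.

Let $R_\psi$ be the point of this segment at which $\theta$ has probability $y$. The points beyond it give $\theta$, and hence every member of $\Psi$, probability $>y$. So $R_\psi$ gives every member of $\Psi$ probability $\ge y$, and it gives $\psi$ probability $>y$. The average of the $R_\psi$ is the required counterexample.

Now let $\beta=[y,1]$ with $y<1$, and let $\Sigma=\emptyset$. Then $\theta$ is consistent and classically entails each $\psi$, and each $\psi\wedge\neg\theta$ is consistent. Give mass $y-\varepsilon$ to a valuation verifying $\theta$. Share the rest equally among valuations verifying the sentences $\psi\wedge\neg\theta$, one for each. For small $\varepsilon>0$ this is a counterexample. ∎

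**Corollary 9.** *Suppose that $\beta$ is open, or that $\beta\ne\{1\}$ and $\Sigma=\emptyset$. Let $f$ translate $\models_\alpha$ into $\models_\beta$ over $\Sigma$. Then $\alpha\neq\{1\}$. If $\alpha\neq(0,1]$, then $f$ reduces $\alpha$ to $\beta$ over $\Sigma$.*

*Proof.* If $\alpha=\{1\}$, take $\theta=f(p\wedge q)$ and $\Psi=\{f(p),f(q)\}$. The set $\Sigma\cup\{\theta\}$ is $\beta$-satisfiable because $p\wedge q\not\models_\alpha\bot$. Lemma 8 then gives $p,q\not\models_\alpha p\wedge q$, which is false.

If $\alpha\ne(0,1]$, a large enough set $\Gamma_0$ of consistent, pairwise incompatible sentences is $\alpha$-unsatisfiable. Take $\theta=f(\bot)$ and $\Psi=f[\Gamma_0]$. Since $\Gamma_0\models_\alpha\bot$, Lemma 8 shows that $\Sigma\cup\{f(\bot)\}$ is $\beta$-unsatisfiable. Hence $\Sigma\cup f[\Gamma]\models_\beta f(\bot)$ iff $\Sigma\cup f[\Gamma]$ is $\beta$-unsatisfiable, and $f$ is a reduction. ∎

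**Fact 10.** *If $\alpha\neq(0,1]$, then $\alpha$ does not reduce to $(0,1]$ over any background.*

*Proof.* Take $\Gamma_0$ as above, and suppose $f$ is a reduction over $\Sigma$. Each $\Sigma\cup\{f(\gamma)\}$ with $\gamma\in\Gamma_0$ is $(0,1]$-satisfiable. Averaging the witnesses shows that $\Sigma\cup f[\Gamma_0]$ is too, a contradiction. ∎

### 3.3 Open and closed upsets at one threshold

The next proof is a small instance of our general method. We use a Ramsey theorem to find sentences on which $f$ behaves regularly, and then count.

**Fact 11.** *If $x\in(0,1)$ is rational, neither of $[x,1]$ and $(x,1]$ reduces to the other.*

*Proof.* For $j\ge1$, say that an infinite sequence of sentences has *width* $j$ iff any $j$ of its terms are jointly consistent and no $j+1$ are. For an example, let the $i$th term say that $p_i$ is true and fewer than $j$ earlier atoms are.

In such a sequence, any $k\ge j$ terms are $\alpha$-satisfiable iff $j/k\in\alpha$. Indeed, their average probability is at most $j/k$, and a uniform mixture with one valuation for each $j$-element subset gives them all probability $j/k$.

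Write $x=a/b$ with integers $0<a<b$. Suppose $f$ reduces one of the two upsets, $\alpha$, to the other, $\beta$. Take a sequence of width $a$. Let $k=b$ if $\alpha$ is closed, and $k=b-1$ if $\alpha$ is open. Any $k$ terms are $\alpha$-satisfiable and no $k+1$ are, so the same holds of their images at $\beta$.

In particular, each image is consistent and no $k+1$ images are jointly consistent. By Ramsey's theorem, applied to subsets of each size up to $k$, the images have a subsequence of some width $j\le k$. Thus $j/k\in\beta$ and $j/(k+1)\notin\beta$.

If $\alpha$ is closed, the first condition gives $j\ge a+1$. Then $j/(b+1)>a/b$, against the second. If $\alpha$ is open, the second condition gives $j\le a-1$. Then $j/(b-1)<a/b$, against the first. ∎

## 4 Translation: the general case

Throughout this section, $f$ reduces $\alpha$ to $\beta$ over $\Sigma$, and the thresholds $x$ of $\alpha$ and $y$ of $\beta$ lie in $(0,1)$. We show that, however irregular $f$ is, part of its behaviour approximates a linear change of scale taking $x$ to $y$.

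### 4.1 Background from Ramsey theory

An *ordered hypergraph* is a finite linearly ordered set with a family of subsets, its *edges*, each of size at least two. A *copy* of $N$ in $G$ is the image of an order-preserving injection under which a set is an edge of $N$ iff its image is an edge of $G$.

**Theorem 12** (Nešetřil and Rödl 1977, 1983; Abramson and Harrington 1978). *For any ordered hypergraphs $N,N^*$ and any $m$, there is an ordered hypergraph $G$ with the following property. Whenever the copies of $N$ in $G$ are coloured with $m$ colours, there is a copy of $N^*$ in $G$ all of whose copies of $N$ have the same colour.*

We also need a sparse set system of a kind familiar from Erdős and Hajnal (1966).

**Lemma 13.** *For every $r\ge2$ and $\varepsilon\in(0,1]$, there is a nonempty finite set $H$ with a family of $r$-element subsets, called blocks, such that distinct blocks share at most one element, and every subset of $H$ of size at least $\varepsilon|H|$ contains a block.*

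*Proof.* Let $H=\mathbb F_\ell^3$ for a large prime $\ell$. On each affine line, independently choose a uniformly random $r$-element block. There are at least $\ell^4$ lines, and each point lies on equally many.

If $|X|\ge\varepsilon\ell^3$, then at least a proportion $\varepsilon/2$ of the lines meet $X$ in at least $\varepsilon\ell/2$ points. Once $\varepsilon\ell/4\ge r$, the block on each such line lies in $X$ with probability at least $(\varepsilon/4)^r$. The probability that some such $X$ contains no block is therefore at most
$$2^{\ell^3}\exp\big(-(\varepsilon/2)(\varepsilon/4)^r\ell^4\big),$$
which is below 1 for large $\ell$. ∎

### 4.2 Cells and sections

Let $Z$ be the finite set of valuations of the atoms occurring in $\Sigma$, and call its members *cells*. If $\Sigma=\emptyset$, there is one cell. Let $Q$ be the polytope of probability vectors on $Z$ that give every member of $\Sigma$ probability $\ge y$. Since the empty set is $\alpha$-satisfiable, $\Sigma$ is $\beta$-satisfiable and $Q$ is nonempty.

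A *section* $\omega$ chooses, for each cell $z$, a valuation $\omega_z$ of all atoms that extends $z$. Put
$$\omega(\phi)=\{z\in Z:\omega_z\text{ makes }f(\phi)\text{ true}\}.$$
For $\mu\in Q$, the mixture $\sum_z\mu(z)\omega_z$ gives $f(\phi)$ probability $\mu(\omega(\phi))$.

**Lemma 14.**

(a) *If $\Gamma$ is $\alpha$-satisfiable, there is a finitely supported random pair $(\mu,\omega)$, with $\mu$ a vertex of $Q$ and $\omega$ a section, such that $\mathbb E\,\mu(\omega(\gamma))\ge y$ for all $\gamma\in\Gamma$.*

(b) *If $\mu\in Q$ and sections $\omega^1,\dots,\omega^m$ satisfy $\frac1m\sum_i\mu(\omega^i(\gamma))>y$ for all $\gamma\in\Gamma$, then $\Gamma$ is $\alpha$-satisfiable.*

*Proof.* (a) Let $P$ be a finite mixture of valuations that $\beta$-satisfies $\Sigma\cup f[\Gamma]$. Draw each $\omega_z$ from $P$ conditioned on $z$, using any fixed extension if $z$ has probability 0. Independently, draw a vertex $\mu$ whose mean is the marginal of $P$ on $Z$. Then $\mathbb E\,\mu(\omega(\gamma))=P(f(\gamma))$.

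(b) Move $\mu$ slightly toward the marginal of a distribution that $\beta$-satisfies $\Sigma$. The strict inequalities persist, and the members of $\Sigma$ now have probabilities in $\beta$. So $\frac1m\sum_{i,z}\mu(z)\omega^i_z$ $\beta$-satisfies $\Sigma\cup f[\Gamma]$. ∎

### 4.3 Profiles and grids

Fix $n\ge1$ and put $k=\lfloor xn\rfloor+1$, so that $x<k/n\le x+1/n$. Let $S$ be the family of $k$-element subsets of $\{1,\dots,n\}$, and let $S_0=S\cup\{\emptyset\}$. Let $T_m$ be $S_0^m$ with the tuple $(\emptyset,\dots,\emptyset)$ removed. A *star* is a set $\{t\in T_m:j\in t_i\}$, where $i\le m$ and $j\le n$.

**Definition 15.** A *profile* is a function $u:S_0\to\wp(Z)$ with $u(\emptyset)=\emptyset$. It is *adequate* iff some vertex $\mu$ of $Q$ has
$$\frac1{|S|}\sum_{A\in S}\mu(u(A))\ge y. \tag{1}$$

An *$m$-grid* is a family of sentences $(\phi_t)_{t\in T_m}$ such that, whenever $\{\phi_t:t\in X\}$ is consistent, $X$ is contained in a star. The grid *displays $u$ in coordinate $i$* iff some section $\omega$ has $\omega(\phi_t)\supseteq u(t_i)$ for all $t\in T_m$.

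The next lemma finds a single profile that can be used in arbitrarily many coordinates at once.

**Lemma 16.** *There is an adequate profile $u$ such that, for every $m$, some $m$-grid displays $u$ in every coordinate.*

*Proof.* Let $U$ be the number of profiles. It suffices to find, for each $m\ge2$, an $m$-grid that displays some adequate profile in each coordinate. For then an $mU$-grid of this kind displays one adequate profile in at least $m$ coordinates, and the tuples that are $\emptyset$ outside $m$ of those coordinates give an $m$-grid. One profile works for infinitely many $m$, and so, by the same restriction, for all $m$.

Fix $m\ge2$. Choose $\eta\in(0,1]$ such that every average as in (1) that is less than $y$ is at most $y-\eta$. This is possible because there are finitely many profiles and vertices.

*The hypergraphs.* List $T_m$ as $t^1<\dots<t^r$. Let $N$ be the ordered hypergraph on $T_m$ whose edges are the sets contained in no star. Every singleton lies in a star, so edges have size at least two. Take $H$ from Lemma 13 with this $r$ and with $\varepsilon=\eta/(2U)$, and order $H$ linearly.

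For each $i\le m$, define $N_i$ on $H\times S_0$, ordered lexicographically with $H$ first. For each block $h_1<\dots<h_r$, consider the map
$$t^s\longmapsto(h_s,t^s_i),\qquad 1\le s\le r. \tag{2}$$
The edges of $N_i$ are the images of edges of $N$ under these maps. We note two properties.

- The image of each map (2) is a copy of $N$. An edge from another block cannot lie in it, since the two blocks share at most one element.
- For each $j\le n$, the set $\{(h,A):j\in A\}$ contains no edge. Any edge inside it would be the image of a subset of a star.

Let $N^*$ be the disjoint union of $N_1,\dots,N_m$, placed one after another, and take $G$ from Theorem 12. Assign distinct atoms $p_v$ to the vertices $v$ of $G$, and put
$$\phi_v=p_v\wedge\bigwedge_{e\text{ an edge of }G}\neg\bigwedge_{w\in e}p_w.$$
A set of these sentences is consistent iff its index set contains no edge. So every copy of $N$ in $G$ gives an $m$-grid.

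*One coordinate.* We claim that every copy of $N_i$ in $G$ contains a copy of $N$ whose grid displays an adequate profile in coordinate $i$.

Identify the given copy with $N_i$. For each $j\le n$, some valuation verifies all $\phi_{(h,A)}$ with $j\in A$. The uniform mixture of these $n$ valuations gives each $\phi_{(h,A)}$ with $A\in S$ probability at least $k/n>x$. Apply Lemma 14(a) to this set of sentences to get a random pair $(\mu,\omega)$.

Each $h\in H$ now has a random profile $u_h$, given by $u_h(A)=\omega(\phi_{(h,A)})$ for $A\in S$. The random variable
$$\frac1{|S|}\sum_{A\in S}\mu(u_h(A))-y$$
has nonnegative mean, is at most 1, and is at most $-\eta$ whenever it is negative. So it is nonnegative with probability at least $\eta/(1+\eta)\ge\eta/2$, and in that event $u_h$ is adequate.

Hence, for some one section $\omega$, at least $\eta|H|/2$ of the $u_h$ are adequate. At least $\varepsilon|H|$ of these equal a single profile $u$, and their indices contain a block. On the corresponding copy (2), $\omega$ displays $u$ in coordinate $i$. This proves the claim.

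*All coordinates.* Suppose every copy of $N$ in $G$ has a coordinate in which its grid displays no adequate profile. Colour each copy by such a coordinate. Some copy of $N^*$ then has a single colour $i$. But it contains a copy of $N_i$, contradicting the claim. ∎

So far we have used only that $f$ preserves satisfiability. Because it also preserves unsatisfiability, the profile we have found is bounded by a linear function.

**Lemma 17.** *Let $u$ be as in Lemma 16. For every $\mu\in Q$ there are $c_1,\dots,c_n\ge0$, with sum at most $1/x$, such that*
$$\mu(u(A))-y\ \le\ \sum_{j=1}^n c_j\big(\mathbf 1_A(j)-x\big)\qquad\text{for all }A\in S. \tag{3}$$

*Proof.* Consider probability vectors $D$ on $S_0$ with $\sum_{A\ni j}D(A)\le x$ for every $j$. We first show that each such $D$ satisfies
$$\sum_A D(A)\,\mu(u(A))\le y. \tag{4}$$

Suppose some $D$ violates (4). By mixing in a little mass at $\emptyset$ and then approximating, we may assume that $D$ is rational and that $\sum_{A\ni j}D(A)<x$ for every $j$. Let $m$ be a common denominator, and let $t$ be a tuple containing each $A$ exactly $mD(A)$ times. Since (4) fails, $t$ has a nonempty entry, so $t\in T_m$.

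Take an $m$-grid that displays $u$ in every coordinate, by sections $\omega^1,\dots,\omega^m$. Let $\gamma_1,\dots,\gamma_m$ be its sentences indexed by the $m$ cyclic shifts of $t$, with repetitions allowed. For every $s$,
$$\frac1m\sum_i\mu(\omega^i(\gamma_s))\ \ge\ \sum_AD(A)\,\mu(u(A))\ >\ y.$$
By Lemma 14(b), the $\gamma_s$ are jointly $\alpha$-satisfiable.

On the other hand, the shifts whose sentences are true at any one valuation lie in a star, say that of $(i,j)$. As the shift varies, its $i$th entry runs through the entries of $t$. So this star contains $m\sum_{A\ni j}D(A)<mx$ of the shifts. Every distribution therefore gives the $\gamma_s$ average probability less than $x$. This contradiction proves (4).

Now apply linear programming duality to the maximization of the left side of (4). It gives a real $\lambda$ and numbers $c_j\ge0$ with
$$\lambda+x\sum_jc_j\le y,\qquad \lambda+\sum_{j\in A}c_j\ge\mu(u(A))\quad(A\in S_0).$$
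These inequalities imply (3). The case $A=\emptyset$ gives $\lambda\ge0$, so $\sum_jc_j\le y/x\le1/x$. ∎

### 4.4 Linearity in the limit

For a vertex witnessing adequacy, the left side of (3) has nonnegative average over $S$. The right side has average at most $1/(xn)$. As $n$ grows, the inequality is forced toward equality.

**Lemma 18.** *There are a vertex $\mu$ of $Q$, a random subset $Y$ of $Z$, and a finite, possibly empty, list of positive numbers $c_1,\dots,c_s$ such that:*

(a) *$\mu(Y)-y$ has the same law as $\sum_jc_j(\xi_j-x)$, where the $\xi_j\in\{0,1\}$ are independent with mean $x$;*

(b) *$\mathbb E\,\nu(Y)\le y$ for every $\nu\in Q$.*

*Proof.* For each $n$, take $u_n$ from Lemma 16 and a vertex $\mu_n$ witnessing its adequacy. Take coefficients $c^n_j$ for $\mu_n$ from Lemma 17, and relabel so that $c^n_1\ge c^n_2\ge\cdots$. Let $A_n$ be uniformly distributed on $S$.

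Pass to a subsequence along which $\mu_n$ is a constant $\mu$, the law of $u_n(A_n)$ converges to that of some $Y$, and each $c_j^n$ converges to some $c_j$. Then $\sum_jc_j\le1/x$. For any $\nu\in Q$, averaging (3) for $\nu$ gives $\mathbb E\,\nu(u_n(A_n))\le y+1/(xn)$. This proves (b).

Put
$$W_n=\mu(u_n(A_n))-y,\qquad L_n=\sum_jc^n_j\big(\mathbf 1_{A_n}(j)-x\big).$$
We have $L_n\ge W_n$, $\mathbb EW_n\ge0$ and $\mathbb EL_n\le1/(xn)$. Hence $\mathbb E|L_n-W_n|\to0$, and $L_n$ converges in law to $\mu(Y)-y$.

For fixed $J$, the first $J$ indicators $\mathbf 1_{A_n}(j)$ converge jointly in law to $\xi_1,\dots,\xi_J$. The part of $L_n$ with $j>J$ has mean between 0 and $1/(xn)$. Distinct indicators have nonpositive covariance, so the variance of this part is at most
$$\sum_{j>J}(c_j^n)^2\ \le\ \frac{c^n_J}{x}\ \le\ \frac1{x^2J}.$$
Letting $n$ and then $J$ grow, we see that $L_n$ also converges in law to $\sum_{j\ge1}c_j(\xi_j-x)$.

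This series is a continuous function on $\{0,1\}^{\mathbb N}$, and the law of $(\xi_j)$ has full support. So every value of the series lies in the support of its law. That support is finite, because $Z$ is finite. Hence only finitely many $c_j$ are nonzero, which proves (a). ∎

Write $c=\sum_jc_j$. Setting all the $\xi_j$ to 0, and then all to 1, shows that
$$-cx\ \text{ and }\ c(1-x)\ \text{ are both values of }\ \mu(Y)-y. \tag{5}$$

## 5 Translation without background premises

### 5.1 Satisfiability and single conclusions

With no background, (5) is enough to recover the threshold.

**Theorem 19.** *For any upsets $\alpha,\beta$, the following are equivalent:*

(a) *$\models_\alpha$ translates into $\models_\beta$;*

(b) *$\alpha$ reduces to $\beta$;*

(c) *$\alpha\equiv\beta$, or $\alpha=(0,1]$, or $\beta=\{1\}$.*

*Proof.* By Facts 2 and 7, (c) implies (a) and (b). Suppose (c) fails. Then (a) implies (b) by Corollary 9, so it remains to refute (b). By Fact 10, we may assume that the threshold $y$ of $\beta$ lies in $(0,1)$.

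Suppose first that the threshold $x$ of $\alpha$ lies in $(0,1)$, and that there is a reduction. Apply Section 4 with $\Sigma=\emptyset$. There is one cell, so $\mu(Y)-y$ can only be $-y$ or $1-y$. By (5), $cx=y$ and $c(1-x)=1-y$. Hence $c=1$ and $x=y$. As $\alpha\not\equiv\beta$, these must be the open and closed upsets at one rational threshold, contradicting Fact 11.

Finally, suppose $\{1\}$ reduces to $\beta$. By Fact 7, every upset then reduces to $\beta$. This contradicts the previous paragraph. ∎

The obstruction is always finite. Say that the *$\alpha$-pattern* of a list of sentences is the family of sets of positions whose sentences are jointly $\alpha$-satisfiable.

**Corollary 20.** *If $\alpha\not\equiv\beta$ and both thresholds lie in $(0,1)$, then some finite list has an $\alpha$-pattern that is not the $\beta$-pattern of any list of the same length.*

*Proof.* Enumerate $\mathcal L$ as $\phi_1,\phi_2,\dots$, and suppose that each initial segment is matched at $\beta$ by some list. The $\beta$-pattern of a list of length $n$ depends only on the nonempty set $V\subseteq\{0,1\}^n$ of its possible truth-value vectors. By König's lemma, there are matching sets $V_n$ such that each $V_{n+1}$ projects onto $V_n$.

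Define $\psi_n$ recursively in the atoms $p_1,\dots,p_n$. Given the values of the earlier $\psi_i$, it takes the only value that $V_n$ allows if there is just one, and the value of $p_n$ otherwise. Then $\psi_1,\dots,\psi_n$ realize exactly $V_n$. So $\phi_n\mapsto\psi_n$ is a reduction, contradicting Theorem 19. ∎

### 5.2 Multiple conclusions

A Set-Set translation has to respect both empty conclusion sets and empty premise sets. This gives two reductions, which also separate preservation from symmetric consequence.

**Theorem 21.** *Let $K$ and $K'$ be distinct relations, each a preservation or symmetric consequence relation. Then $K$ translates into $K'$ iff one of the following holds:*

- *$K'$ is classical, and $K$ is a preservation relation or $\mathrm{Sym}_{(.5,1]}$;*
- *$K=\mathrm{Sym}_{(0,1]}$, and $K'=\mathrm{Sym}_\beta$ with $.5\in\beta$.*

*In particular, there is no translation if both thresholds lie in $(0,1)$.*

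*Proof.* Reflexivity and transitivity each pass from the target of a translation to its source. So the case of classical $K'$ follows from Fact 4 and Theorem 6. Assume from now on that $K'$ is not classical.

Associate the pair $(\alpha,\alpha^\star)$ with $\mathrm{Pres}_\alpha$, and the pair $(\alpha,\alpha)$ with $\mathrm{Sym}_\alpha$. In each case, $\Gamma\succ\emptyset$ is valid iff $\Gamma$ is unsatisfiable at the first upset. Likewise, $\emptyset\succ\Delta$ is valid iff $\neg\Delta$ is unsatisfiable at the second. So if $f$ translates $K$ into $K'$, then $f$ is a reduction between their first upsets, and $\phi\mapsto\neg f(\neg\phi)$ is a reduction between their second upsets. We apply Theorem 19 to both.

- *From $\mathrm{Pres}_\alpha$ to $\mathrm{Pres}_\beta$.* Here $\alpha\not\equiv\beta$. The first reduction needs $\alpha=(0,1]$ or $\beta=\{1\}$. The second needs $\alpha=\{1\}$ or $\beta=(0,1]$. Together these give $\alpha=\beta$, a contradiction.
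- *From $\mathrm{Pres}_\alpha$ to $\mathrm{Sym}_\beta$.* Both $\alpha$ and $\alpha^\star$ reduce to $\beta\ne\{1\}$. Neither can be $\{1\}$, so neither is $(0,1]$. Hence $\alpha\equiv\beta\equiv\alpha^\star$. This is impossible, since $\alpha$ and $\alpha^\star$ disagree about $.5$.
- *From $\mathrm{Sym}_\alpha$ to $\mathrm{Pres}_\beta$.* Reflexivity gives $\alpha\ne(0,1]$. Since $\alpha$ reduces to $\beta$ and to $\beta^\star$, neither of these is $(0,1]$, so neither is $\{1\}$. Hence $\beta\equiv\alpha\equiv\beta^\star$, which is again impossible.
- *From $\mathrm{Sym}_\alpha$ to $\mathrm{Sym}_\beta$.* Here $\alpha\not\equiv\beta$ and $\beta\ne\{1\}$, so $\alpha=(0,1]$. The source is not reflexive, so $.5\in\beta$.

In the last case a translation exists. Send tautologies to $\top$, contradictions to $\bot$, and everything else to $p$. An argument and its image are then both valid exactly when the original has a contradictory premise or a tautologous conclusion. ∎

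## 6 Translation over background premises

We now work with Set-Fmla preservation. By a *rational Möbius map* we mean a function
$$M(t)=\frac{at+b}{a'{t}+b'}$$
with rational coefficients and $ab'\ne a'b$. We write $M'$ for its derivative.

### 6.1 A necessary condition

At an irrational threshold, a background can change the scale only by such a map, and the map must be expanding unless the threshold stays the same.

**Theorem 22.** *Let $\alpha,\beta$ have thresholds $x,y\in(0,1)$, with $y$ irrational. If $\models_\alpha$ translates into $\models_\beta$ over some background, then some rational Möbius map $M$ satisfies*
$$M(y)=x,\qquad M'(y)\ \ge\ \max\Big(\frac xy,\ \frac{1-x}{1-y}\Big).$$
*In particular, $x$ is irrational, and $M'(y)>1$ if $x\ne y$.*

*Proof.* By Fact 2, we may take $\beta$ open. By Corollary 9, the translation is a reduction. Take $\mu$, $Y$ and $c_1,\dots,c_s$ from Lemma 18, and put $c=\sum_jc_j$.

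The vertex $\mu$ is determined by linear equations with rational coefficients and right sides $0$, $1$ or $y$. So $\mu=\mu^0+y\mu^1$ for rational vectors $\mu^0,\mu^1$. A rational affine function that vanishes at $y$ vanishes identically. Hence every constraint of $Q$ that is tight at $\mu$ holds with equality at $\mu^0+t\mu^1$, with $t$ in place of $y$. The slack constraints persist for $t$ near $y$. So $\mu^0+t\mu^1\in Q$ for $t$ slightly greater than $y$.

Lemma 18(a) gives $\mathbb E\,\mu(Y)=y$. Applying Lemma 18(b) to $\mu^0+t\mu^1$ therefore gives
$$\mathbb E\,\mu^1(Y)\le0. \tag{6}$$

Let $\partial:\mathbb Q+\mathbb Qy\to\mathbb Q$ take each number to its coefficient of $y$. All values of $\mu(Y)-y$ lie in the domain of $\partial$. They include $-cx$ and each $c_j-cx$, so $cx$, the $c_j$ and $c$ lie there too. Apply $\partial$ to both random variables in Lemma 18(a) and take means. With (6), this gives
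$$x\,\partial c-\partial(cx)=\mathbb E\,\mu^1(Y)-1\le-1.$$

Write $cx=ay+b$ and $c=a'y+b'$ with rational coefficients. We have shown that $a-xa'\ge1$, and in particular $c\ne0$. For $M(t)=(at+b)/(a'{t}+b')$, we get $M(y)=x$ and
$$M'(y)=\frac{a-xa'}{c}\ge\frac1c.$$
Finally, (5) gives $cx\le y$ and $c(1-x)\le1-y$, which yield the stated bound. Since $M$ is invertible over the rationals, $x$ is irrational. ∎

### 6.2 Constructing translations

All our translations have one form. Reserve an infinite set of atoms, leaving infinitely many others, and let $\phi'$ be a copy of $\phi$ in the reserved atoms. Take exclusive and exhaustive sentences $\chi_0,\chi_1,\chi_2$ in the other atoms, and put
$$f(\phi)=\chi_2\vee(\chi_1\wedge\phi'). \tag{7}$$
Given $\beta$, each distribution $P$ determines the set
$$\alpha_P=\{s\in[0,1]:P(\chi_2)+sP(\chi_1)\in\beta\}.$$

**Lemma 23.** *Let $\alpha\ne(0,1]$, and let $\Sigma$ contain $\chi_1\vee\chi_2$ and use no reserved atoms. Suppose $\alpha$ is the union of the sets $\alpha_P$ over all $P$ that $\beta$-satisfy $\Sigma$. Then (7) translates $\models_\alpha$ into $\models_\beta$ over $\Sigma$.*

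*Proof.* Suppose $\Gamma\models_\alpha\phi$, and let $P$ $\beta$-satisfy $\Sigma\cup f[\Gamma]$. Then $1\in\alpha_P\subseteq\alpha$. So $\alpha_P$ is an upset and $P(\chi_1)>0$. The distribution $R(\psi)=P(\psi'\mid\chi_1)$ has $R(\psi)\in\alpha_P$ iff $P(f(\psi))\in\beta$. By Fact 2(b), $\Gamma\models_{\alpha_P}\phi$. Hence $P(f(\phi))\in\beta$.

Conversely, let $R$ be a counterexample to $\Gamma\succ\phi$ at $\alpha$. Let $s$ be its least premise probability, or 1 if there is no premise. Choose $P$ that $\beta$-satisfies $\Sigma$ with $s\in\alpha_P$. Keep $P$ on the unreserved atoms and put an independent copy of $R$ on the reserved ones. The result $\beta$-satisfies $\Sigma\cup f[\Gamma]$. It gives $f(\phi)$ a probability outside $\beta$, since $R(\phi)\notin\alpha_P$. ∎

**Fact 24.** *If $\beta$ is closed with rational threshold, then every $\models_\alpha$ translates into $\models_\beta$ over some background.*

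*Proof.* By Fact 7 and composition, it suffices to treat $\alpha=\{1\}$ and $\beta=[y,1]$ with $y<1$. Let $\chi_0=\neg p$, $\chi_1=p$ and $\chi_2=\bot$. For a small rational $\varepsilon>0$, apply Lemma 3 to $\neg p,p$ with
$$g=\big(y+\varepsilon y,\ y-\varepsilon(1-y)\big).$$
The weighted average is $y+\varepsilon(y-P(p))$. So $\Sigma_g\cup\{\chi_1\vee\chi_2\}$ is $\beta$-satisfiable and forces $P(p)=y$. Then $\alpha_P=\{1\}$, and Lemma 23 applies. ∎

At an open upset, the background cannot fix $P(p)$ in this way. It can still impose a sharp bound, and this gives a partial converse to Theorem 22.

**Theorem 25.** *Let $x,y\in(0,1)$ and $\delta=\min(y,1-y)$. Suppose some rational Möbius map $M$ has $M(y)=x$ and $M'(y)>1/\delta^2$. Then $\models_{(x,1]}$ translates into $\models_{(y,1]}$ over some background.*

*Proof.* Write $M(t)=(at+b)/(a'{t}+b')$ and $c=a'y+b'$. After multiplying all four coefficients by a suitable nonzero rational, we may assume
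$$\frac1{\delta M'(y)}<c<\delta.$$
Put $\lambda=cM'(y)-1$. Then $\lambda=a-xa'-1$ and $\lambda>(1-\delta)/\delta$.

Define a rational affine path $w(t)=(w_0(t),w_1(t),w_2(t))$ by
$$w_1(t)=a'{t}+b',\qquad w_2(t)=t-(at+b),\qquad w_0(t)=1-w_1(t)-w_2(t).$$
At $t=y$, its entries are $1-y-c(1-x)$, $c$ and $y-cx$, all of them positive. With $\rho=(0,x,1)$, direct calculation gives
$$\rho\cdot w(t)=y-\lambda(t-y).$$

Define $g$ by $g_i=y+(y-\rho_i)/\lambda$. The bound on $\lambda$ puts $g$ in $[0,1]^3$. For any vector $v$ whose entries sum to 1,
$$g\cdot v=y+\frac{y-\rho\cdot v}{\lambda}. \tag{8}$$
In particular, $g\cdot w(t)=t$ for all $t$. The vectors in $[0,1]^3$ with this last property form a rational polytope. So $g$ is a convex combination of rational vectors $g^1,\dots,g^m$ that have the same property.

Choose $\chi_0,\chi_1,\chi_2$ individually consistent. Let $\Sigma$ consist of $\chi_1\vee\chi_2$ and the sets $\Sigma_{g^1},\dots,\Sigma_{g^m}$ of Lemma 3, built with disjoint sets of fresh unreserved atoms. We check the hypothesis of Lemma 23 for $\beta=(y,1]$.

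Suppose $P$ $\beta$-satisfies $\Sigma$, and let $v=(P(\chi_0),P(\chi_1),P(\chi_2))$. Then $g^i\cdot v>y$ for every $i$, so $g\cdot v>y$. By (8), $P(\chi_2)+xP(\chi_1)<y$. Thus $\alpha_P\subseteq(x,1]$.

Conversely, let $s\in(x,1]$. As $t$ decreases to $y$,
$$w_2(t)+s\,w_1(t)\longrightarrow y+c(s-x)>y.$$
Choose $t>y$ so close to $y$ that $w(t)$ is a probability vector and $w_2(t)+s\,w_1(t)>y$. By Lemma 3, some $P$ has $P(\chi_i)=w_i(t)$ and gives every member of the sets $\Sigma_{g^j}$ probability $t$. This $P$ $\beta$-satisfies $\Sigma$, and $s\in\alpha_P$. ∎

### 6.3 Classifying thresholds

Call $\alpha$ and $\beta$ *interchangeable* iff each of $\models_\alpha$ and $\models_\beta$ translates into the other over some finite background. This is an equivalence relation, since translations compose.

**Theorem 26.** *The classes of interchangeable upsets are exactly the following:*

1. *the upset $(0,1]$ alone;*
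2. *all closed upsets with rational threshold, including $\{1\}$;*
3. *all open upsets with rational threshold in $(0,1)$;*
4. *for each real quadratic field, all upsets whose threshold is an irrational member of that field;*
5. *for each irrational $x\in(0,1)$ that is not quadratic, the two upsets with threshold $x$.*

*Proof.* We first show that the members of each class are interchangeable. Class 1 is trivial, class 2 is covered by Fact 24, and classes of kind 5 are covered by Fact 2. For class 3, apply Theorem 25 with $M(t)=x+N(t-y)$ for a large integer $N$.

For a class of kind 4, let $x,y$ be irrational thresholds in one quadratic field, with conjugates $\bar x,\bar y$. The field is $\mathbb Q+\mathbb Qy$. So for any rational $r$ we can write $x(y-r)=ay+b$ with $a,b$ rational. Subtracting the conjugate equation gives
$$a=\frac{x(y-r)-\bar x(\bar y-r)}{y-\bar y}.$$
The map $M(t)=(at+b)/(t-r)$ therefore has $M(y)=x$ and
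$$M'(y)=\frac{a-x}{y-r}=\frac{x-\bar x}{y-\bar y}\cdot\frac{\bar y-r}{y-r}.$$
This tends to $+\infty$ as $r$ approaches $y$ from the appropriate side. Theorem 25 and Fact 2 give a translation in one direction. Exchanging $x$ and $y$ gives one in the other.

We now separate the classes. By Corollary 9 and Fact 10, no $\models_\alpha$ with $\alpha\ne(0,1]$ translates into $\models_{(0,1]}$ over any background. This separates class 1.

Every upset outside class 2 has the same logic as an open upset. By Corollary 9, $\models_{\{1\}}$ does not translate into such a logic over any background. This separates class 2. Theorem 22 separates class 3 from all irrational thresholds.

Finally, suppose that upsets with distinct irrational thresholds $x,y$ are interchangeable. Theorem 22 gives rational Möbius maps with $M_1(y)=x$ and $M_2(x)=y$, where $M_1'(y)>1$ and $M_2'(x)>1$. The composite $M_2\circ M_1$ fixes $y$ and has derivative greater than 1 there, so it is not the identity. Its fixed-point equation is therefore a nontrivial rational equation of degree at most two. Hence $y$ is quadratic, and $x=M_1(y)$ lies in $\mathbb Q(y)$. ∎

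Translations can also go in only one direction. Since $10>\pi^2$, Theorem 25 with $M(t)=10t-3$ translates the logic at $10/\pi-3$ into the logic at $1/\pi$ over a background. By Theorem 26, there is no translation back.

For the thresholds $1/\pi$ and $1-1/\pi$, there is no translation in either direction. The only rational Möbius map taking one to the other is $t\mapsto1-t$, and its derivative is negative.

## 7 Conclusion

Every preservation logic can be translated into classical logic. Yet for thresholds strictly between 0 and 1, none can be translated into a different one without assistance. Each has a finite pattern of satisfiable and unsatisfiable sets that the other cannot reproduce with any sentences at all. A reasoner's choice among these logics is therefore visible even to someone who knows nothing about the form of the sentences involved.

With background premises, the Set-Fmla logics depend on the arithmetic of their thresholds. A closed rational threshold can fix a probability exactly, and so can imitate certainty. An irrational threshold can imitate a different threshold in $(0,1)$ only through an expanding rational Möbius map. A round trip is possible exactly within a real quadratic field.

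Some questions remain. We have classified mutual translatability over a background, but not the full one-way ordering. The bounds in Theorems 22 and 25 do not meet, and we have not decided whether an irrational threshold can be imitated at a positive open rational one. We have also not treated backgrounds for Set-Set preservation or for symmetric consequence. Finally, our proof gives no useful bound on the length of the lists in Corollary 20, and it would be good to know how short they can be.
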